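# The Synthesis of Language Learners Beyond Indexed Families

Claude

*Autonomous unpublished manuscript*

## Abstract

A *synthesizer* turns a description of a class of languages into a machine that learns the class from positive data. Baliga, Case and Jain (1999) synthesized behaviorally correct learners, with optimal anomaly bounds, from listings of *decision procedures* for exactly the languages to be learned.

We show that listings of mere *grammars* suffice in two much wider settings. For each finite anomaly bound, it is enough that the listed languages lie inside a given indexed family, such as the primitive recursive languages. For finitely but unboundedly many anomalies, it is enough that they be recursive, or even recursive in a fixed low set. In both settings the subset principle characterizes learnability, and algorithmic learners are as strong as arbitrary ones. This answers a question of Baliga, Case and Jain.

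Two converses show that the hypotheses are exact, the first among classes defined by running times and the second among classes defined by an r.e. oracle. For finite anomaly bounds we also characterize *all* learnable subclasses of an indexed family.

## 1 Introduction

A $\mathbf{TxtBc}^a$-*learner* for a language reads any listing of that language and, from some point on, outputs only grammars that are wrong on at most $a$ words (Case and Lynes (1982)). Here $a$ is a natural number or $*$, which stands for "finitely many". An *r.e. class* is a class of languages defined by an effective list of grammars. An *indexed family* is one defined by an effective list of decision procedures.

Every $\mathbf{TxtBc}^a$-learnable class $\mathcal L$ obeys the *subset principle*

$$(\forall L\in\mathcal L)(\exists\text{ finite }S\subseteq L)(\forall L'\in\mathcal L)\,[S\subseteq L'\subseteq L\Rightarrow \mathrm{card}(L-L')\le 2a].\tag{$\mathrm{SP}_a$}$$

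For $a=0$ this is Condition 2 of Angluin (1980). The main theorem of Baliga, Case and Jain (1999), cited below as BCJ, is their Theorem 30. For each $a$, it converts an index of any $\mathbf{TxtBc}^a$-learnable indexed family into a $\mathbf{TxtBc}^a$-learner for that family. Its proof shows that $\mathrm{SP}_a$ is sufficient for indexed families, so that non-algorithmic learners have no advantage there. After their Corollary 25, BCJ ask whether the same is true of other types of classes.

Later work on indexed families treats synthesis with noisy data (Case, Jain and Sharma (2001)) and further characterizations with anomalies (Lange, Grieser and Zeugmann (2005)). See Lange, Zeugmann and Zilles (2008) for a survey. Without effectiveness requirements on the learner, tell-tale theorems hold very generally (Osherson, Stob and Weinstein (1986), Cipriani, Ritter and San Mauro (2026)).

Classes given by grammars are harder. For $\mathbf{TxtEx}$-learning, where the learner must converge to one correct grammar, de Jongh and Kanazawa (1996) characterized the learnable r.e. classes. However, synthesis fails already for pairs of grammars (Osherson, Stob and Weinstein (1988)), and a universal learner supplied with a set of grammars needs the Turing degree of the inclusion problem (Stephan and Terwijn (1999)). BCJ synthesize behaviorally correct learners from infinite lists of grammars for classes learnable with no mind change, and for classes learnable with one mind change and listed without repetition (their Theorems 12 and 15).

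Our two Main Theorems extend Theorem 30 of BCJ to r.e. classes, for every $a$ and with no increase in anomalies.

* **Finite $a$ (Theorem 10).** From a list of grammars for a class $\mathcal L$ satisfying $\mathrm{SP}_a$, and an index of *any indexed family containing* $\mathcal L$, one can compute a $\mathbf{TxtBc}^a$-learner for $\mathcal L$.
* **$a=*$ (Theorem 19).** From a list of grammars *alone* for a class of recursive languages satisfying $\mathrm{SP}_*$, one can compute a $\mathbf{TxtBc}^*$-learner for it. The same holds for languages recursive in a fixed low set.

The containing family in the first result need not be learnable, and it can be fixed once and for all. Thus a single algorithm handles every learnable list of unrestricted grammars that happen to generate primitive recursive languages. Example 11 gives a class covered by both theorems that lies in no learnable indexed family, so the theorem of BCJ applies neither to it nor to any superclass.

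Each Main Theorem has a converse. Suppose the admissible languages are those primitive recursive in some member of a given set of running times. Then synthesis with a finite anomaly bound is possible *exactly* when these languages lie in an indexed family (Theorem 13). Suppose instead that the admissible languages are those recursive in a given r.e. set $A$. Then $\mathbf{TxtBc}^*$-synthesis is possible *exactly* when $A$ is low (Theorem 22).

The proofs give two further results. For finite $a$, an arbitrary subclass of an indexed family is $\mathbf{TxtBc}^a$-learnable iff it has a $\Sigma_3$ system of tell-tales (Corollary 7). Also, with no restriction on the languages, $\mathbf{TxtBc}^*$-learners can be synthesized for all vacillatorily learnable r.e. classes (Theorem 20). This removes both restrictions from Theorem 15 of BCJ. It cannot be extended to all behaviorally correctly learnable r.e. classes (Theorem 23).

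## 2 Preliminaries

### 2.1 Notation

We write $N$ for the natural numbers and $\langle\cdot,\cdot\rangle$ for a recursive pairing bijection, extended to triples. Finite sets and sequences are identified with their canonical codes. We put $2*=*$, and $\mathrm{card}(X)\le *$ means that $X$ is finite. We write $X=^aY$ if the symmetric difference of $X$ and $Y$ has cardinality at most $a$.

Programs are Turing machines. The running time of program $d$ is $\Phi_d$. The language generated by grammar $p$ is $W_p$, and $W_p^s$ is the finite part enumerated in $s$ steps. The $u$-th set r.e. in $A$ is $W_u^A$.

The halting problem is $K$, and $A$ is *low* if $A'\le_T K$. The class of r.e. languages recursive in $A$ is $\mathrm{REC}^A$. A function $g$ *dominates* $t$ if $t(n)\le g(n)$ for all but finitely many $n$. For the arithmetical hierarchy, the Limit Lemma and the recursion theorems, see Soare (1987).

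As in BCJ, $\mathcal C_x=\{W_p\mid p\in W_x\}$. A *uniform decision procedure* is a program $y$ deciding a binary relation "$z\in U_i$". It defines the indexed family $\mathcal U_y=\{U_0,U_1,\ldots\}$.

### 2.2 Learning Machines and Identification

A *text* for $L$ is an infinite sequence over $N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $L$. The first $n$ entries of a text $T$ form $T[n]$. The letters $\sigma,\tau$ denote finite sequences, and $\sigma\subseteq\tau$ means that $\tau$ extends $\sigma$.

A *learner* is any function from finite sequences to grammars. A *machine* is a recursive learner. As in Section 2.3.2 of BCJ, we fix a uniformly recursive list $\mathbf M_0,\mathbf M_1,\ldots$ of machines such that, from a program for any machine, one can compute an index of a listed machine that identifies at least the same languages.

**Definition 1** A learner $\mathbf M$ $\mathbf{TxtBc}^a$-*identifies* $L$ if, for every text $T$ for $L$, we have $W_{\mathbf M(T[n])}=^aL$ for all but finitely many $n$. It $\mathbf{TxtFex}^*_*$-*identifies* $L$ if it $\mathbf{TxtBc}^*$-identifies $L$ and outputs only finitely many distinct grammars on each text for $L$.

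A learner identifies a class if it identifies every member. The name of a criterion also denotes the collection of classes identified by *machines*. We write $\mathbf{TxtBc}$ for $\mathbf{TxtBc}^0$.

A sequence $\sigma$ is an *$a$-locking sequence* for $\mathbf M$ on $V$ if $\mathrm{content}(\sigma)\subseteq V$ and $W_{\mathbf M(\tau)}=^aV$ for all $\tau\supseteq\sigma$ with $\mathrm{content}(\tau)\subseteq V$. Every learner that $\mathbf{TxtBc}^a$-identifies $V$ has such a sequence (Blum and Blum (1975), Osherson, Stob and Weinstein (1986)).

### 2.3 Tell-Tales and Synthesizers

**Definition 2** A finite set $S\subseteq V$ is an *$a$-tell-tale for $V$ in $\mathcal L$* if $\mathrm{card}(V-L)\le 2a$ for every $L\in\mathcal L$ with $S\subseteq L\subseteq V$.

We do not require $V\in\mathcal L$. Condition $\mathrm{SP}_a$ says that every member of $\mathcal L$ has an $a$-tell-tale in $\mathcal L$. The next fact is essentially Lemma 27 of BCJ.

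**Lemma 3** *Suppose a learner $\mathbf M$ $\mathbf{TxtBc}^a$-identifies $\mathcal L$. If $\sigma$ is an $a$-locking sequence for $\mathbf M$ on $V$, then $\mathrm{content}(\sigma)$ is an $a$-tell-tale for $V$ in $\mathcal L$. In particular, $\mathcal L$ satisfies $\mathrm{SP}_a$.*

Proof. Let $L\in\mathcal L$ and $\mathrm{content}(\sigma)\subseteq L\subseteq V$. On a text for $L$ extending $\sigma$, every sufficiently late conjecture is an $a$-variant of both $L$ and $V$. ∎

**Definition 4** Let $\mathcal V$ be a class of languages. A *$\mathbf{TxtBc}^a$-synthesizer over $\mathcal V$* is a recursive function $f$ such that $\mathbf M_{f(x)}$ $\mathbf{TxtBc}^a$-identifies $\mathcal C_x$ whenever $\mathcal C_x\subseteq\mathcal V$ and $\mathcal C_x\in\mathbf{TxtBc}^a$.

If $f(x)=\lim_s g(x,s)$ with $g$ recursive, then the machine $\sigma\mapsto\mathbf M_{g(x,|\sigma|)}(\sigma)$ does as well as $\mathbf M_{f(x)}$. Hence our negative results also exclude limiting recursive synthesizers.

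We will combine counterexamples by tagging. Put $c\otimes L=\{\langle c,z\rangle\mid z\in L\}$ and $c\otimes\mathcal L=\{c\otimes L\mid L\in\mathcal L\}$. Let $\mathbf M^c$ be the machine that replaces each datum $z$ by $\langle c,z\rangle$, runs $\mathbf M$ to obtain $p$, and outputs a grammar for $\{z\mid\langle c,z\rangle\in W_p\}$. Two facts are immediate.

* If $\mathbf M$ $\mathbf{TxtBc}^a$-identifies $c\otimes\mathcal L$, then $\mathbf M^c$ $\mathbf{TxtBc}^a$-identifies $\mathcal L$.
* If each $\mathcal L_c$ consists of nonempty languages and satisfies $\mathrm{SP}_a$, then $\bigcup_c c\otimes\mathcal L_c$ satisfies $\mathrm{SP}_a$.

## 3 Results

Section 3.1 treats finite anomaly bounds and Section 3.2 treats the bound $*$. Each gives characterizations first, then the synthesizer behind them, and finally lower bounds.

### 3.1 Synthesizing From Grammars Within an Indexed Family

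Throughout this section $a\in N$, and $y$ is a uniform decision procedure for $U_0,U_1,\ldots$.

**Definition 5** An *$a$-system* for $\mathcal L$ is a set $Q$ of pairs $(i,S)$ such that $S$ is an $a$-tell-tale for $U_i$ in $\mathcal L$ whenever $(i,S)\in Q$. It *covers* $L$ if $L=U_i$ for some $(i,S)\in Q$.

The following two characterizations result from Lemmas 3, 8 and 9.

**Corollary 6** *For an r.e. class $\mathcal L$ contained in an indexed family, the following are equivalent:*

1. *$\mathcal L\in\mathbf{TxtBc}^a$;*
2. *some learner, not necessarily recursive, $\mathbf{TxtBc}^a$-identifies $\mathcal L$;*
3. *$\mathcal L$ satisfies $\mathrm{SP}_a$.*

**Corollary 7** *An arbitrary class $\mathcal L\subseteq\mathcal U_y$ is in $\mathbf{TxtBc}^a$ iff some $\Sigma_3$ $a$-system for $\mathcal L$ covers all members of $\mathcal L$.*

The next lemma uses two known devices. One is a descending chain of languages consistent with the data, as in Lemma 28 of BCJ and, more recently, Kleinberg and Mullainathan (2024). The other is the halving of errors by withholding the least unseen elements, which goes back to Case and Lynes (1982).

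Here the chain is formed in the surrounding family, and the class to be learned enters only through r.e. tests of candidate tell-tales. A wrong candidate that precedes the first correct one eventually fails its test. A later candidate may pass, but it contributes only a subset of what the correct one contributes.

**Lemma 8** *From $a$, $y$ and a $\Sigma_3$ index of a set $Q$, one can compute a machine with the following property. Whenever $Q$ is an $a$-system for $\mathcal L$, the machine $\mathbf{TxtBc}^a$-identifies every $L\in\mathcal L$ covered by $Q$.*

Proof. Write
$$(i,S)\in Q\iff(\exists w)(\forall m)(\exists t)\,P(i,S,w,m,t)$$
with $P$ recursive. List all triples $(i_c,S_c,w_c)$, $c\in N$, effectively, and put $V_c=U_{i_c}$. Call $c$ *valid* if $(\forall m)(\exists t)P(i_c,S_c,w_c,m,t)$.

On input $\sigma$, let $n=|\sigma|$ and $D=\mathrm{content}(\sigma)$. Call $c\le n$ *active* if
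$$S_c\subseteq D\subseteq V_c\quad\text{and}\quad(\forall m\le n)(\exists t)\,P(i_c,S_c,w_c,m,t).$$
This is an r.e. condition. Put
$$Z_c=\bigcap\{V_b\mid b\le c,\ D\subseteq V_b\},\qquad H=\bigcup\{Z_c\mid c\text{ is active}\}.$$
The sets $Z_c$ are uniformly decidable and satisfy $Z_0\supseteq Z_1\supseteq\cdots$. The machine outputs a grammar for
$$H^-=\{z\in H\mid z\in D\text{, or at least $a$ elements of $H-D$ are smaller than }z\}.$$
Thus $H^-$ is $H$ with the $a$ least elements of $H-D$ removed, or all of them if there are fewer. The displayed definition shows that $H^-$ is r.e. uniformly in the parameters. All searches take place inside the output grammar, so the machine is total.

Let $T$ be a text for a covered $L\in\mathcal L$. There is a valid $c$ with $S_c\subseteq L\subseteq V_c$. Let $c_0$ be the least one, and put
$$Y=\bigcap\{V_b\mid b\le c_0,\ L\subseteq V_b\},\qquad F=Y-L.$$
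Then $L\subseteq Y\subseteq V_{c_0}$. Since $S_{c_0}$ is an $a$-tell-tale for $V_{c_0}$ in $\mathcal L$, we have $\mathrm{card}(F)\le 2a$.

For $\sigma=T[n]$ and all sufficiently large $n$, the following hold.

(i) The number $c_0$ is active.

(ii) No $c<c_0$ is active. Indeed, such a $c$ is invalid, or has $S_c\not\subseteq L$, or has $L\not\subseteq V_c$. Each of these makes it inactive for all large $n$.

(iii) For every $b\le c_0$, we have $D\subseteq V_b$ iff $L\subseteq V_b$.

(iv) The set $D$ contains every element of $L$ that is smaller than some element of $F$.

By (i)–(iii), $H=Z_{c_0}=Y$. By (iv), $F$ is an initial segment of $Y-D$. If $\mathrm{card}(F)\ge a$, then $H^-$ consists of $L$ and $\mathrm{card}(F)-a\le a$ further numbers. If $\mathrm{card}(F)<a$, then $H^-$ is $L$ with at most $a$ numbers removed. In both cases $H^-=^aL$. ∎

**Lemma 9**

(a) *The set of all $(i,S)$ such that $S$ is an $a$-tell-tale for $U_i$ in $\mathcal C_x$ is $\Pi_2$, uniformly in $a,x,y$.*

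(b) *If $\mathcal L\subseteq\mathcal U_y$ and $\mathcal L\in\mathbf{TxtBc}^a$, then some $\Sigma_3$ $a$-system for $\mathcal L$ covers all members of $\mathcal L$.*

Proof. (a) The pair $(i,S)$ is in this set iff $S\subseteq U_i$ and, for every $p$ and every $F\subseteq U_i$ of cardinality $2a+1$,
$$[\,p\in W_x\wedge S\subseteq W_p\,]\ \Rightarrow\ [\,W_p\not\subseteq U_i\ \vee\ W_p\cap F\ne\emptyset\,].$$
Both bracketed statements are $\Sigma_1$, because $U_i$ is uniformly decidable.

(b) Let the machine $\mathbf M$ $\mathbf{TxtBc}^a$-identify $\mathcal L$. Let $Q$ consist of the pairs $(i,\mathrm{content}(\sigma))$ such that $\sigma$ is an $a$-locking sequence for $\mathbf M$ on $U_i$. By Lemma 3, $Q$ is an $a$-system for $\mathcal L$. It covers every member of $\mathcal L$, since locking sequences exist.

The relation $W_p=^aU_i$ says that every set of $a+1$ numbers contains one on which $W_p$ and $U_i$ agree. This is $\Pi_2$. Hence being an $a$-locking sequence is $\Pi_2$, and $Q$ is $\Sigma_3$. ∎

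Lemmas 8 and 9(a) give our first Main Theorem.

**Theorem 10** *There is a recursive $f$ such that, for all $a\in N$, all $x$ and all uniform decision procedures $y$, the machine $\mathbf M_{f(a,x,y)}$ $\mathbf{TxtBc}^a$-identifies every $L\in\mathcal C_x\cap\mathcal U_y$ that has an $a$-tell-tale in $\mathcal C_x$. In particular, there is a $\mathbf{TxtBc}^a$-synthesizer over every indexed family.*

For finite $a$, Theorem 30 of BCJ is the case $\mathcal C_x=\mathcal U_y$, with $x$ computed from $y$. The next example shows that the extension is proper. Its coding of cofiniteness is like one used by Beros (2014, proof of Theorem 3.2).

**Example 11** Let $N_e=e\otimes N$, and let $\mathcal L$ be the r.e. class of all languages
$$L_{e,m}=\{\langle e,z\rangle\mid(\forall w)[m\le w<z\Rightarrow w\in W_e]\}.$$
If $W_e$ is cofinite, there are only finitely many distinct $L_{e,m}$, and $N_e$ is among them. Otherwise all $L_{e,m}$ are finite, and every finite subset of $N_e$ lies in one of them. So $\mathcal L$ satisfies $\mathrm{SP}_0$. It is contained in the indexed family of all finite sets and all $N_e$, so Theorem 10 yields a $\mathbf{TxtBc}$-learner for it.

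Any superclass of $\mathcal L$ satisfying $\mathrm{SP}_*$ contains $N_e$ iff $W_e$ is cofinite. Cofiniteness is $\Sigma_3$-complete, whereas $\{e\mid N_e\in\mathcal U_y\}$ is always $\Sigma_2$. Hence no indexed family containing $\mathcal L$ is even in $\mathbf{TxtBc}^*$.

We now show that the surrounding family is needed. The construction adds a clock to the diagonalization in Theorem 17 of BCJ.

**Lemma 12** *From $a$, $d$ and a program for a machine $\mathbf M$, one can compute an index of an r.e. class $\mathcal D=\mathcal D(\mathbf M,a,d)$ and a program for a partial function $G$ such that:*

(a) *$\mathcal D$ consists of nonempty recursive languages, and $\mathcal D\in\mathbf{TxtBc}$.*

(b) *If $G$ is not total, then all members of $\mathcal D$ are primitive recursive, and $\mathbf M$ does not $\mathbf{TxtBc}^a$-identify $\mathcal D$.*

(c) *If $G$ and $\Phi_d$ are total, then all members of $\mathcal D$ are primitive recursive in $\Phi_d$. If in addition $\mathbf M$ $\mathbf{TxtBc}^a$-identifies $\mathcal D$, then $G$ dominates $\Phi_d$.*

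Proof. For a finite or infinite binary string $\alpha$, let $\hat\alpha$ be the sequence whose entry at position $z$ is $2z$ if $\alpha(z)=1$, and $\#$ otherwise. Put $\mathrm{set}(\alpha)=\mathrm{content}(\hat\alpha)$.

Define a partial recursive function $\mathrm{ext}$ on finite strings. Given $\alpha$, search for a string $\gamma=\alpha1^k$ and $a+1$ distinct elements of $W_{\mathbf M(\hat\gamma)}$ that are all at least $2|\gamma|$. If they are found, put $\mathrm{ext}(\alpha)=\gamma0^m$, where $m\geq1$ is least such that they are all below $2(|\gamma|+m)$. This function has two properties.

(1) If $\mathbf M$ $\mathbf{TxtBc}^a$-identifies $\mathrm{set}(\alpha1^\infty)$, then $\mathrm{ext}(\alpha)$ is defined. This is because its conjectures on the corresponding text are eventually infinite sets.

(2) If an infinite string $\beta$ extends $\mathrm{ext}(\alpha)$, then $W_{\mathbf M(\hat\beta[n])}\ne^a\mathrm{set}(\beta)$ for some $n\ge|\alpha|$, namely $n=|\gamma|$.

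Let $G(n)$ be the maximum running time of $\mathrm{ext}$ on strings of length $n$. Then $G$ is total iff $\mathrm{ext}$ is total.

List the finite binary strings as $\alpha_0,\alpha_1,\ldots$. *Round $i$ begins* when $\mathrm{ext}(\alpha_j)$ has converged for all $j<i$. At that point we list a grammar for a language $B_i$. It enumerates more and more of $\mathrm{set}(\alpha_i1^\infty)$ while the computation of $\mathrm{ext}(\alpha_i)$ runs. If that computation halts, it enumerates the number $1$ and stops.

Next let $\beta_0$ be the string $1$. If $\beta_m$ and $\Phi_d(|\beta_m|)$ are defined, put
$$\beta_{m+1}=\begin{cases}\mathrm{ext}(\beta_m)&\text{if this converges within }\Phi_d(|\beta_m|)\text{ steps},\\ \beta_m1&\text{otherwise.}\end{cases}$$
Let $Z$ be the union of the sets $\mathrm{set}(\beta_m)$ for which $\beta_m$ is defined and round $m$ begins. The class $\mathcal D$ consists of $Z$ and the listed $B_i$.

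(a) The language $Z$ contains $0$, and it is finite or equals $\mathrm{set}(\beta)$ for a recursive $\beta$. Each $B_i$ is a finite set containing $1$, or else equals $\mathrm{set}(\alpha_i1^\infty)$. The latter happens for at most one $i$. Thus all members are nonempty and recursive, and at most two of them omit $1$.

A learner for $\mathcal D$ conjectures exactly the data seen, once $1$ has appeared. Until then it chooses between the at most two remaining languages, according to whether a fixed number belonging to just one of them has appeared.

(b) Let $i$ be least with $\mathrm{ext}(\alpha_i)$ undefined. Then $B_i=\mathrm{set}(\alpha_i1^\infty)$, and all other members of $\mathcal D$ are finite. By (1), $\mathbf M$ fails on $B_i$.

(c) All $B_i$ are finite, and $Z=\mathrm{set}(\beta)$ for $\beta=\bigcup_m\beta_m$. Step-bounded simulation is primitive recursive, so $m\mapsto\beta_m$ is primitive recursive in $\Phi_d$. Since $|\beta_m|>m$, so is $Z$.

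If $\mathbf M$ identifies $Z$, then by (2) the first case in the definition of $\beta_{m+1}$ occurs only finitely often. Therefore every large $n$ equals $|\beta_m|$ for some $m$ at which the second case occurs. For such $n$ we have $\Phi_d(n)<G(n)$. ∎

Let $\mathcal T$ be a nonempty set of total functions of the form $\Phi_d$. No effectiveness of $\mathcal T$ is assumed. Let $\mathrm{PR}(\mathcal T)$ be the class of languages whose characteristic functions are primitive recursive in some member of $\mathcal T$. When $\mathcal T$ contains all total running times, this is the class of all recursive languages.

**Theorem 13** *For each $a\in N$, the following are equivalent:*

1. *there is a $\mathbf{TxtBc}^a$-synthesizer over $\mathrm{PR}(\mathcal T)$;*
2. *some recursive function dominates every member of $\mathcal T$;*
3. *$\mathrm{PR}(\mathcal T)$ is contained in an indexed family.*

Proof. (1 ⇒ 2) Let $f$ be a synthesizer. The recursion theorem with parameters gives a recursive function $x(\cdot)$ such that
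$$\mathcal C_{x(d)}=\mathcal D(\mathbf M_{f(x(d))},a,d).$$
Let $G_d$ be the associated function from Lemma 12. If $G_d$ were not total, then by parts (a) and (b) of that lemma, $f$ would fail on a learnable subclass of $\mathrm{PR}(\mathcal T)$. So every $G_d$ is total, and $g(n)=\max_{d\le n}G_d(n)$ is recursive.

If $\Phi_d\in\mathcal T$, then $\mathcal C_{x(d)}\subseteq\mathrm{PR}(\mathcal T)$ by part (c). Hence $\mathbf M_{f(x(d))}$ identifies this class. So $G_d$, and therefore $g$, dominates $\Phi_d$.

(2 ⇒ 3) Let $g$ be a recursive dominating function. Read an undefined running time as $\infty$. The total functions $t_{d,k}(n)=\min(\Phi_d(n),g(n)+k)$ are uniformly recursive and include all members of $\mathcal T$. Apply every primitive recursive scheme to every $t_{d,k}$ and truncate the values to $\{0,1\}$. This gives an indexed family containing $\mathrm{PR}(\mathcal T)$.

(3 ⇒ 1) This follows from Theorem 10. ∎

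Corollary 6 likewise fails if the languages are merely assumed to be recursive.

**Corollary 14** *Some r.e. class of recursive languages satisfies $\mathrm{SP}_0$ but belongs to $\mathbf{TxtBc}^a$ for no $a\in N$.*

Proof. Take the union of the classes $c\otimes\mathcal D(\mathbf M_e^c,a,d)$ over all $c=\langle e,a,d\rangle$. It is an r.e. class of recursive languages, and it satisfies $\mathrm{SP}_0$ by Lemmas 3 and 12(a).

Suppose $\mathbf M_e$ $\mathbf{TxtBc}^a$-identifies it. Then, for every $d$ and $c=\langle e,a,d\rangle$, the machine $\mathbf M_e^c$ identifies $\mathcal D(\mathbf M_e^c,a,d)$. By Lemma 12, the associated functions $G_d$ are all total, and the recursive function $\max_{d\le n}G_d(n)$ dominates every total running time. This is impossible. ∎

### 3.2 Synthesizing From Grammars Alone

For $a=*$ no surrounding family is needed. The next characterization follows from Lemma 3 and Theorem 19. Its case $A=\emptyset$ covers all r.e. classes of recursive languages, in contrast with Corollary 14.

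**Corollary 15** *Let $A$ be low. For an r.e. class $\mathcal L\subseteq\mathrm{REC}^A$, the following are equivalent:*

1. *$\mathcal L\in\mathbf{TxtBc}^*$;*
2. *some learner, not necessarily recursive, $\mathbf{TxtBc}^*$-identifies $\mathcal L$;*
3. *$\mathcal L$ satisfies $\mathrm{SP}_*$.*

Inclusion between languages given by grammars cannot be decided in the limit. We compare languages instead by the finitely observable properties they possess, of the kind that occur in the Rice–Shapiro theorem.

**Definition 16** Fix a set $A$. A set $X$ *hits* $u$ if some finite set with code in $W_u^A$ is a subset of $X$. A language $L\in\mathcal L$ is *$A$-isolated in $\mathcal L$* if there are a finite $S\subseteq L$ and a number $u$ such that:

* $L$ does not hit $u$;
* every $L'\in\mathcal L$ that contains $S$ and does not hit $u$ satisfies $L'=^*L$.

**Lemma 17** *A language $L\in\mathcal L$ is $A$-isolated in $\mathcal L$ in each of the following cases:*

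(a) *$L\le_TA$ and $L$ has a $*$-tell-tale in $\mathcal L$;*

(b) *$\mathcal L\in\mathbf{TxtFex}^*_*$.*

Proof. (a) Let $S$ be the tell-tale, and let $W_u^A$ consist of the singletons $\{z\}$ with $z\notin L$. A set fails to hit $u$ exactly when it is a subset of $L$.

(b) Let the machine $\mathbf M$ $\mathbf{TxtFex}^*_*$-identify $\mathcal L$. Take a $*$-locking sequence for $\mathbf M$ on $L$. It has an extension $\sigma$, with content in $L$, for which
$$F=\{\mathbf M(\tau)\mid\tau\supseteq\sigma,\ \mathrm{content}(\tau)\subseteq L\}$$
is finite. Otherwise we could alternately extend within $L$ to force a new conjecture and append the next entry of a fixed text for $L$. That would give a text for $L$ on which $\mathbf M$ outputs infinitely many grammars. By the locking property, every grammar in $F$ generates a finite variant of $L$.

Put $S=\mathrm{content}(\sigma)$, and let $W_u^A$ be the r.e. set of all $\mathrm{content}(\tau)$ with $\tau\supseteq\sigma$ and $\mathbf M(\tau)\notin F$. Then $L$ does not hit $u$. Suppose $L'\in\mathcal L$ contains $S$ and does not hit $u$. On a text for $L'$ extending $\sigma$, all conjectures from $\sigma$ onward lie in $F$. Since $\mathbf M$ identifies $L'$, it follows that $L'=^*L$. ∎

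The synthesizer never has to find the witnesses $S$ and $u$. The last step of the following proof absorbs a limiting computation into finitely many anomalies. That step is standard and also appears in the proof of Theorem 15 of BCJ.

**Lemma 18** *For every low $A$ there is a recursive $f$ such that, for all $x$, the machine $\mathbf M_{f(x)}$ $\mathbf{TxtBc}^*$-identifies every language that is $A$-isolated in $\mathcal C_x$.*

Proof. The relation "$W_p$ hits $u$" is r.e. in $A$. Since $A'\le_TK$, it is recursive in $K$.

Given $x$ and $\sigma$, let $n=|\sigma|$. Call $p\le n$ a *candidate* if $p\in W_x$ and $\mathrm{content}(\sigma)\subseteq W_p$. Its *profile* is the binary word $b_0\cdots b_n$, where $b_u=1$ iff $W_p$ hits $u$. Let $h(x,\sigma)$ be the least candidate among those with lexicographically least profile, or $0$ if there is no candidate. Then $h$ is total and recursive in $K$.

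Suppose $j\in W_x$ and $L=W_j$ is $A$-isolated, with witnesses $S$ and $u_0$. Let $T$ be a text for $L$. For all large $n$, we have $n\ge\max(j,u_0)$, and $\mathrm{content}(T[n])$ contains $S$ and hits every $u\le u_0$ that $L$ hits. Fix such an $n$ and put $p=h(x,T[n])$.

The number $j$ is a candidate. So either $p$ and $j$ have the same profile, or at their first difference $p$ has a $0$ and $j$ has a $1$. Such a difference cannot occur at a position $u\le u_0$, since $W_p$ contains the data and the data hit every such $u$ that $L$ hits. Thus the profiles agree through position $u_0$. It follows that $W_p$ does not hit $u_0$. Since $S\subseteq W_p\in\mathcal C_x$, we get $W_p=^*L$.

By the Limit Lemma, $h(x,\sigma)=\lim_s h_s(x,\sigma)$ for a recursive approximation. On input $\sigma$, the synthesized machine outputs a grammar for
$$\bigcup_s W^s_{h_s(x,\sigma)}.$$
The stages before convergence contribute a finite set, and the remaining stages contribute exactly $W_{h(x,\sigma)}$. Hence almost all conjectures on $T$ generate finite variants of $L$. ∎

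Lemmas 17(a) and 18 give our second Main Theorem. It contains the case $a=*$ of Theorem 30 of BCJ.

**Theorem 19** *For every low $A$ there is a recursive $f$ such that, for all $x$, the machine $\mathbf M_{f(x)}$ $\mathbf{TxtBc}^*$-identifies every $L\in\mathcal C_x\cap\mathrm{REC}^A$ that has a $*$-tell-tale in $\mathcal C_x$. In particular, there is a $\mathbf{TxtBc}^*$-synthesizer over the class of all recursive languages.*

By Lemma 17(b), the same synthesizer also achieves the following.

**Theorem 20** *There is a recursive $f$ such that $\mathbf M_{f(x)}$ $\mathbf{TxtBc}^*$-identifies $\mathcal C_x$ whenever $\mathcal C_x\in\mathbf{TxtFex}^*_*$.*

The lower bounds for these two theorems use a $\Pi_2$ condition to select at most one sequence at which to diagonalize.

Fix an r.e. language $L$ and an infinite recursive set $E\subseteq L$. Call $\sigma$ *persistent* for $\mathbf M$ if $\mathrm{content}(\sigma)\subseteq L$ and $W_{\mathbf M(\tau)}\cap E$ is infinite for every $\tau\supseteq\sigma$ with $\mathrm{content}(\tau)\subseteq L$.

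**Lemma 21** *From $c$ and a program for a machine $\mathbf M$, one can compute a sequence $\sigma_c$ and a number $v_c$ such that:*

(a) *$W_{v_c}$ is infinite for at most one $c$. If this value exists, call it $c^*$. Then $\sigma_{c^*}$ is persistent.*

(b) *If $\mathbf M$ $\mathbf{TxtBc}^*$-identifies $L$, then $c^*$ exists.*

Proof. Persistence is $\Pi_2$, uniformly in $\mathbf M$. Write it as $(\forall m)(\exists t)P(\sigma,m,t)$ with $P$ recursive. Let the numbers $c$ code bijectively the pairs $(\sigma_c,w)$, where $w$ assigns a number to each sequence whose code is smaller than that of $\sigma_c$.

Call $c$ *selected* if $\sigma_c$ is persistent and, for each $\rho$ of smaller code, $w(\rho)$ is the least $m$ with $(\forall t)\neg P(\rho,m,t)$. This is a $\Pi_2$ condition. So we can compute $v_c$ such that $W_{v_c}$ is infinite iff $c$ is selected.

Exactly one $c$ is selected if a persistent sequence exists, and none otherwise. Finally, every $*$-locking sequence for $\mathbf M$ on $L$ is persistent. ∎

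The next proof expresses the jump of an r.e. set through inclusion questions, a connection familiar from Soare (1977).

**Theorem 22** *For an r.e. set $A$, the following are equivalent:*

1. *$A$ is low;*
2. *there is a $\mathbf{TxtBc}^*$-synthesizer over $\mathrm{REC}^A$;*
3. *every r.e. class contained in $\mathrm{REC}^A$ and satisfying $\mathrm{SP}_*$ is in $\mathbf{TxtBc}^*$.*

Proof. By Lemma 3 and Theorem 19, statement 1 implies statements 2 and 3.

For the converses we construct, effectively in a machine $\mathbf M$, an r.e. class $\mathcal E(\mathbf M)\subseteq\mathrm{REC}^A$ of nonempty languages such that:

(A) $\mathcal E(\mathbf M)\in\mathbf{TxtBc}^*$;

(B) if $\mathbf M$ $\mathbf{TxtBc}^*$-identifies $\mathcal E(\mathbf M)$, then $A$ is low.

This suffices. Given a synthesizer $f$, the recursion theorem yields $x$ with $\mathcal C_x=\mathcal E(\mathbf M_{f(x)})$. By (A), $\mathbf M_{f(x)}$ identifies this class, so $A$ is low by (B). Given statement 3, consider the r.e. class $\bigcup_e e\otimes\mathcal E(\mathbf M_e^e)$. It lies in $\mathrm{REC}^A$ and satisfies $\mathrm{SP}_*$ by (A), so some $\mathbf M_e$ identifies it. Then $\mathbf M_e^e$ identifies $\mathcal E(\mathbf M_e^e)$, and (B) applies again.

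*The construction.* Let $(A_s)$ be a recursive enumeration of $A$, and put
$$I=\{\langle u,s\rangle\mid A_s\cap[0,u)\ne A\cap[0,u)\}.$$
This set is r.e. and recursive in $A$. Let $J_q$ consist of those $\langle u,s\rangle$ such that oracle machine $q$, with oracle $A_s$ and input $q$, halts within $s$ steps and queries only numbers below $u$. The sets $J_q$ are uniformly recursive, and
$$q\in A'\iff J_q\not\subseteq I.$$
Let $I^s$ be the part of $I$ enumerated in $s$ steps. Put
$$E=\{3z\mid z\in N\},\qquad X=\{3z+2\mid z\in N\},\qquad L=E\cup X\cup\{3z+1\mid z\in I\}.$$

Apply Lemma 21 to $L$, $E$ and $\mathbf M$. Effectively choose pairwise distinct numbers $t(c,j)\in X-\mathrm{content}(\sigma_c)$ for $c,j\in N$.

The class $\mathcal E(\mathbf M)$ contains $L$. Once $\mathrm{content}(\sigma_c)\subseteq L$ has been verified, we also list the following language $B_{c,q}$ for every $q$. Let $\tau_0,\tau_1,\ldots$ effectively list the extensions of $\sigma_c$ with content in $L$, each infinitely often. Initially $B_{c,q}$ receives
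$$\mathrm{content}(\sigma_c)\cup\bigl(X-\{t(c,0),t(c,q+1)\}\bigr),$$
and no number is *banned*. Then run stages $s=0,1,2,\ldots$.

> **Stage $s$**
>
> 1. Let $k$ be the number of bans so far. Suppose $\mathrm{card}(W^s_{v_c})>k$, and $W^s_{\mathbf M(\tau_k)}\cap E$ has an element that is not yet in $B_{c,q}$ and exceeds all banned numbers. Then ban the least such element.
> 2. Let $\ell=\min(\{s\}\cup(J_q-I^s))$.
> 3. For each $z<\ell$, enumerate $3z$ if it is not banned, and enumerate $3z+1$ if $z\in I^s$.
> 4. If $\ell\in J_q$, enumerate $3\ell+1$.
>
> **End stage $s$**

Banned numbers never enter $B_{c,q}$. They are chosen in increasing order, so they form a recursive set. This set is finite unless $c=c^*$. The value $\ell$ is nondecreasing in $s$, and there are two cases.

*Case 1: $q\in A'$.* Then $\ell$ converges to $\min(J_q-I)$. Hence $B_{c,q}=^*X$, and step 4 gives $B_{c,q}\not\subseteq L$.

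*Case 2: $q\notin A'$.* Then $J_q\subseteq I$ and $\ell$ tends to infinity. Hence $B_{c,q}$ is $L$ without the banned numbers and without $t(c,0)$ and $t(c,q+1)$.

In both cases $B_{c,q}$ is nonempty and recursive in $A$, as is $L$.

*Proof of (A).* The learner may depend on whether $c^*$ exists and on its value. Let $D$ be the data seen. If $c^*$ exists and $t(c^*,0)\notin D$, conjecture $B_{c^*,q}$ for the least $q$ with $t(c^*,q+1)\notin D$. This identifies every $B_{c^*,q}$.

Otherwise output a grammar that enumerates $X$ and, if it discovers that $D\subseteq L$, all of $L$. On a text for any other member of the class, this second clause eventually applies forever. Each such member either is a subset and a finite variant of $L$, or is a finite variant of $X$ not contained in $L$. Either way, almost all conjectures are finite variants of the target.

*Proof of (B).* Suppose $\mathbf M$ identifies $\mathcal E(\mathbf M)$. Then it identifies $L$, so $c^*$ exists. We claim that
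$$q\in A'\iff\text{infinitely many numbers are banned from }B_{c^*,q}.$$

If $q\in A'$, then $B_{c^*,q}\cap E$ is finite. On the other hand, $W_{v_{c^*}}$ is infinite, and every $W_{\mathbf M(\tau_k)}\cap E$ is infinite by persistence. So step 1 acts infinitely often.

Suppose instead that $q\notin A'$ and there are infinitely many bans. Each extension $\tau$ of $\sigma_{c^*}$ with content in $L$ occurs infinitely often among the $\tau_k$. Hence $W_{\mathbf M(\tau)}-B_{c^*,q}$ is infinite for every such $\tau$. Since $\mathrm{content}(\sigma_{c^*})\subseteq B_{c^*,q}\subseteq L$, the machine $\mathbf M$ fails on any text for $B_{c^*,q}$ extending $\sigma_{c^*}$. This contradiction proves the claim.

By the claim, $A'$ is $\Pi_2$. Since $A$ is r.e., $A'$ is also $\Sigma_2$. Therefore $A'\le_TK$. ∎

Our last result shows that $\mathbf{TxtFex}^*_*$ cannot be replaced by $\mathbf{TxtBc}$ in Theorem 20.

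**Theorem 23** *There is no recursive $f$ such that $\mathbf M_{f(x)}$ $\mathbf{TxtBc}^*$-identifies $\mathcal C_x$ whenever $\mathcal C_x\in\mathbf{TxtBc}$. This remains true for classes with at most one nonrecursive member.*

Proof. Let $E$ be the set of even numbers, and put
$$L=E\cup\{2\langle v,m\rangle+1\mid m<\mathrm{card}(W_v)\}.$$
Given $\mathbf M$, apply Lemma 21. Let $\mathcal F(\mathbf M)$ be the r.e. class consisting of $L$ and all languages
$$B_c=\mathrm{content}(\sigma_c)\cup\{2\langle v_c,m\rangle+1\mid m\le\mathrm{card}(W_{v_c})\}.$$
If $W_{v_c}$ is finite, then $B_c$ is finite and is not contained in $L$. If $c^*$ exists, then $B_{c^*}$ is a recursive subset of $L$ with only finitely many even elements.

The following machine $\mathbf{TxtBc}$-identifies $\mathcal F(\mathbf M)$. On data $D$, it conjectures $B_{c^*}$ if $c^*$ exists and $D\subseteq B_{c^*}$. Otherwise it outputs a grammar that enumerates $D$ and, if it discovers that $D\subseteq L$, all of $L$.

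However, $\mathbf M$ does not $\mathbf{TxtBc}^*$-identify $\mathcal F(\mathbf M)$. If it identifies $L$, then $c^*$ exists. On a text for $B_{c^*}$ extending $\sigma_{c^*}$, persistence then makes almost all its conjectures contain infinitely many even numbers.

Given $f$, the recursion theorem provides $x$ with $\mathcal C_x=\mathcal F(\mathbf M_{f(x)})$, and $f$ fails at $x$. ∎

## 4 Future Directions

Corollary 7 characterizes all learnable subclasses of an indexed family when $a$ is finite. Lemma 8 uses the value of $a$ and Lemma 9 uses its finiteness, so the proof does not carry over to $a=*$. We do not know a comparable characterization of arbitrary classes of recursive languages in $\mathbf{TxtBc}^*$.

Theorems 13 and 22 determine when synthesis is possible over the classes $\mathrm{PR}(\mathcal T)$, and over $\mathrm{REC}^A$ for r.e. $A$. A criterion for general classes $\mathcal V$ remains to be found. One could also ask whether the noise-tolerant synthesizers of Case, Jain and Sharma (2001) extend from indexed families to their r.e. subclasses.
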